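\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\Saff}{\mathcal{S}_{\rm aff}}
\newcommand{\Slip}{\mathcal{S}_{\rm lip}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\act}{\mathcal{U}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\win}{\mathrm{Win}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\until}{\,\mathbf{U}\,}
\newcommand{\Push}{\mathrm{push}}
\newcommand{\Pop}{\mathrm{pop}}
\newcommand{\Put}{\mathrm{put}}
\newcommand{\Get}{\mathrm{get}}
\newcommand{\Low}{\mathrm{low}}
\newcommand{\cd}{\mathrm{cd}}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\begin{document}
\title{The Exact Worst-Case Exponent of Robustly Complete Safety Synthesis for Deterministic Nonlinear Systems}
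\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robustly complete algorithm finds a controller for a deterministic system whenever the specification can be met under disturbances of size $\delta$. For a Lipschitz system in $\Real^n$ with finitely many inputs and a safety automaton with $N$ states, a uniform grid does this in about $N\delta^{-n}$ steps. This paper proves, without any complexity assumption, that this cost is optimal in the worst case. For each $n\ge2$ we give one explicit system on which every deterministic random-access algorithm needs $N\delta^{-n}/\mathrm{polylog}(1/\delta)$ steps, for all small $\delta$ and all $N$ between a polylogarithm and $\delta^{-n}$. One switched affine system already forces the exponent $n-1$. The optimal exponents for memory and for parallel time are exactly $n$ times those for simulating arbitrary random-access computations. For full linear temporal logic (LTL), robustly complete synthesis is 2EXPTIME-complete on one planar switched affine system with one fixed $\delta$. The systems have no adversarial input. The proofs store a computer in the low-order digits of the state, where it plays as a perfect opponent when there is no disturbance and as an arbitrary opponent otherwise.
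\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

\IEEEPARstart{E}{xact} temporal logic synthesis is undecidable for nonlinear systems, since even piecewise affine maps simulate Turing machines \cite{Moore,KCG}. Robust completeness \cite{Liu} is a guarantee that can be achieved instead. The algorithm must be sound for the nominal system, and it must succeed whenever the specification is realizable under additive disturbances of size $\delta$.

Li, Sun, and Liu \cite{LSL} obtain this guarantee for deterministic B\"uchi automata (DBA) with a specification-guided method that keeps one adaptive partition for each automaton state. The method saves much memory in experiments. In the worst case, however, its partitions have on the order of $N\delta^{-n}$ cells, as does the product of an $N$-state automaton with a uniform grid in $\Real^n$. The authors ask how far the structure of a specification can reduce memory, and they name parallel computation and full LTL as the next goals. Multi-layered, modular, and parallel abstractions \cite{Hsu,Kim,Khaled} address the same cost. Behind these efforts lies one question: \emph{is $N\delta^{-n}$ the price of discretization, or the price of robust completeness itself?}

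There are two reasons to hope for the former. First, classical lower bounds of this shape, such as those for dynamic programming \cite{CT}, count queries to unknown dynamics. They say nothing about an algorithm designed for one known model. Second, the system to be controlled is deterministic, and the disturbance only determines when the algorithm may give up. On a finite deterministic system, synthesis is a path search. It needs polylogarithmic memory, parallelizes well, and requires no determinization of the specification \cite{SC}. Likewise, reachability for dynamical systems at a given precision or robustness level is a PSPACE problem \cite{BBGP,BB,Blanc}. One may therefore ask: \emph{is the two-player game solved by current methods only an artifact of over-approximation?}

We show that, in the worst case, both the grid and the game are inherent in the problem.

\subsection{Main contributions}

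\subsubsection{Time}
For every $n\ge2$ we construct a fixed deterministic Lipschitz system with finitely many inputs. On this system, robustly complete synthesis for safety automata takes $N\delta^{-n}$ steps of a deterministic random-access machine (RAM), up to powers of $\log(1/\delta)$ (Proposition~\ref{prop:grid} and Theorem~\ref{thm:time}). The lower bound holds for $N$ between a polylogarithm and $\delta^{-n}$. It is unconditional, places no restriction on the method, and applies even if the output is a single bit. A fixed switched affine system gives the lower bound with exponent $n-1$.

\subsubsection{Memory and parallel computation}
On the Lipschitz system, and for safety automata, the best exponent of $1/\delta$ in the memory bound is $n\theta$. Here $\theta$ is the best exponent for simulating $T$ steps of a RAM in memory $T^\theta$. The same identity holds for parallel time and for randomized time (Theorem~\ref{thm:transfer}). In particular, memory polynomial in $N$ and $\log(1/\delta)$ suffices if and only if $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

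\subsubsection{Full LTL}
In \cite{LSL}, determinization is avoided by trimming a nondeterministic automaton, which is sound but incomplete. We prove that robust completeness for full LTL is 2EXPTIME-complete, even for one planar switched affine system and one value of $\delta$ (Theorem~\ref{thm:ltl}).

The main new tool is Theorem~\ref{thm:embed}, which embeds two-player games in a deterministic system with almost no loss of size. Several ingredients come from earlier work. Stacks are encoded in real numbers in \cite{Moore,KCG}, and \cite{AB} views perturbations as corrupting the distant part of a tape. Unconditional polynomial lower bounds for games were derived from hierarchy theorems in \cite{AIK}. A recent bound of this kind concerns pushdown reachability on multitape machines \cite{BM}. The near-linear simulation of a RAM by cyclic circuits is due to Heath, Kolesnikov, and Ostrovsky \cite{HKO} and to Heath \cite{Heath}. Section~\ref{sec:games} adapts their construction to the local form that we need.

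\subsection{Organization and notation}

Section~\ref{sec:prob} states the problem. Section~\ref{sec:games} turns computations into games, and Section~\ref{sec:embed} turns games into control problems. Section~\ref{sec:opt} determines the cost of safety synthesis. Section~\ref{sec:ltl} treats full LTL, and Section~\ref{sec:end} concludes.

\subsubsection*{Notation}
We use the infinity norm and binary logarithms, and $\one=(1,\dots,1)$. For a binary word $v=v_1\cdots v_h$ and a real number $z$, let
\[
\langle v;z\rangle=\sum_{i=1}^h v_i2^{-i}+2^{-h}z .
\]
We call $v$ the \emph{digits} and $z$ the \emph{residue} of this representation. Implicit constants may depend on the system, and hence on $n$.

\section{Problem Formulation}\label{sec:prob}

\subsection{Systems and specifications}

A system $\sys$ consists of a state set $\X\subset\Real^n$, a finite input set $\act$, maps $f(\cdot,u):\Real^n\to\Real^n$, and a labeling function $L$ on $\X$. The perturbed system $\sys^\delta$ evolves by
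\[
x_{t+1}=f(x_t,u_t)+d_t,\qquad \|d_t\|\le\delta,
\]
and $\sys^0$ is the nominal system. The trace of a solution is the word $L(x_0)L(x_1)\cdots$.

\begin{defn}
A system is \emph{effective} if the following hold. The set $\X$ is a finite union of cubes $j+[0,1)^n$, $j\in\mathbb Z^n$, and $L$ is constant on each of them. Every $f(\cdot,u)$ is Lipschitz, and can be evaluated to accuracy $2^{-k}$ at points of $\X$ with $k$ fractional digits in time $k^{O(1)}$.
\end{defn}

A specification $\varphi$ is an LTL formula or a DBA. A \emph{safety automaton} is a DBA whose only nonaccepting state is a sink. A strategy maps finite state histories to inputs. The winning set $\win^\delta(\varphi)$ consists of the initial states from which some strategy keeps every solution of $\sys^\delta$ in $\X$ and makes its trace satisfy $\varphi$.

To match the setting of \cite{LSL}, one may enlarge $\X$ to a compact box and give the new points a forbidden label. Placing the inputs far apart on a line then makes $f$ Lipschitz in both arguments.

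\subsection{Model of computation}

A \emph{program} is a deterministic RAM with words of $\lambda$ bits. It has load, store, and branch instructions and a fixed set of arithmetic and bitwise instructions, each computable in time polynomial in $\lambda$. The input occupies the first memory cells, and the other cells are initially zero. A synthesis algorithm that receives an $N$-state automaton and a tolerance $\delta$ may use $\lambda=O(\log(N/\delta))$.

\subsection{Robustly complete synthesis problem}

Throughout, $\delta=2^{-k}$, where $k$ is given in unary.

\begin{defn}\label{def:rc}
An algorithm is \emph{robustly complete} for $\sys$ on a class of specifications if, given $\varphi$ in the class and $\delta$, it
\begin{enumerate}[(i)]
\item answers yes whenever $\win^\delta(\varphi)\neq\emptyset$, and
\item answers no whenever $\win^0(\varphi)=\emptyset$.
\end{enumerate}
Nothing is required in the remaining cases.
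\end{defn}

This is a weak requirement. Any set $W$ with
\[
\win^\delta(\varphi)\subseteq W\subseteq\win^0(\varphi),
\]
such as the one in \cite[Theorem~1]{LSL}, meets it through an emptiness test. The system is not part of the input, so the algorithm may be tailored to it.

\section{Representation of Computations by Games}\label{sec:games}

The aim of this section is to express $T$ steps of a program by a game with only slightly more than $T$ positions, in which each move inspects or changes at most one bit.

\begin{defn}
A \emph{register game} $\Gamma$ with $r$ bits is a finite graph with an initial node. A position is a node together with a register content $w\in\{0,1\}^r$, initially zero. Each node is one of the following:
\begin{itemize}
\item a choice between two successors, made by the \emph{prover};
\item a choice between two successors, made by the \emph{refuter};
\item a test of a specified bit of $w$, which selects the successor;
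\item a write of a specified value to a specified bit of $w$;
\item the goal.
\end{itemize}
The prover wins if he can force the play to reach the goal.
\end{defn}

The \emph{rank} of a position is the least number of moves in which the prover can force the goal, or $\infty$ if he cannot. From a position of infinite rank, the refuter can keep the rank infinite. We write $|\Gamma|$ for the length of the description of the graph.

\begin{lem}\label{lem:game}
Let a program $\mathsf M$, an input $y$, a word length $\lambda$, and a time bound $T$ be given, and let $p\ge\max\{|\mathsf M|+|y|,\lambda,\log T,2\}$. In time $p^{O(1)}$ one can construct a register game with $r\le\log T+O(\log p)$ bits, which the prover wins if and only if $\mathsf M$ accepts $y$ within $T$ steps.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: reading each record once.}
We recast the computation as a sequence $C_0,\dots,C_{2^r-1}$ of strings of length $p^{O(1)}$. Each $C_t$ contains a pointer $\pi_t$, which is either void or an integer at most $t$. The non-void pointers will be distinct, and
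\begin{equation}\label{eq:step}
C_{t+1}=\Phi(C_t,C_{\pi_t})
\end{equation}
for a circuit $\Phi$ constructible in time $p^{O(1)}$. A void pointer supplies the zero string.

To do so, represent the memory by a binary tree of depth $\lambda$ with words at its leaves. The string $C_t$ holds $\mathsf M$, $y$, the clocks, the machine registers, a pointer to the root, and at most one tree node, which is said to be created at time $t$. A pointer to a node is its creation time, and a void pointer stands for a subtree of zeros.

A memory access walks from the root to a leaf. Each step reads one old node and creates a copy of it. In the copy, the pointer to the next node on the path is replaced by the next time instant, at which that node will be copied. The copy of the leaf receives the new word, if there is one, and the copy of the root becomes the root. Every node that is read thereby leaves the tree, so no non-void pointer is followed twice.

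We first load $y$, then run $\mathsf M$ for at most $T$ steps, and then idle. This takes $O((T+|y|)\lambda)$ steps. Thus $r\le\log T+O(\log p)$ suffices, and one bit of $C_{2^r-1}$ records acceptance.

\emph{Step 2: disjoint routes.}
Call $t$ a \emph{request} if $\pi_t$ is not void. For $0\le h\le r$, define its $r$-bit address $w_h(t)$ as follows. Put $w_0(t)=t$. For $h\ge1$, write the top $h$ bits of $\pi_t$, followed by the number of earlier requests whose pointers have the same top $h$ bits. This number fits in $r-h$ bits because the pointers are distinct. In particular, $w_r(t)=\pi_t$.

A \emph{block} at level $h$ is the set of addresses with given top $h$ bits. Within a block, the requests appear in the order of time. For $h\ge1$ they occupy an initial segment of the block.

The route of $t$ visits the \emph{level sites} $(h;w_h(t))$ for $h=0,\dots,r$. Between levels $h$ and $h+1$ it visits the \emph{switch sites} $(h,\beta,j;w)$ for $j=0,\dots,r-h$. Here $\beta$ is bit $h+1$ of $\pi_t$, counted from the top. The address $w$ takes its $j$ lowest bits from $w_{h+1}(t)$ and its other bits from $w_h(t)$. The addresses of consecutive sites differ in at most one bit.

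Distinct routes are disjoint, by the usual packing argument for butterfly networks \cite{Leighton}. For level sites this is clear. Suppose that requests $t<t'$ share a site $(h,\beta,j;w)$. Then they lie in the same block at level $h$, and
\[
0<w_h(t')-w_h(t)<2^j .
\]
The difference $w_{h+1}(t')-w_{h+1}(t)$ counts the requests with bit $\beta$ whose level-$h$ addresses lie in $[w_h(t),w_h(t'))$. It is therefore positive and less than $2^j$. It is also divisible by $2^j$, which is a contradiction.

\emph{Step 3: local rules.}
We introduce cells with the following intended values.
\begin{itemize}
\item $\mathsf C(t)=C_t$.
\item If a site $\sigma$ lies on the route of $t$, then $\mathsf B(\sigma)=C_{\pi_t}$. Moreover, $\mathsf F(\sigma)=\pi_t$ at a level site, and $\mathsf F(\sigma)=(\pi_t,w_{h+1}(t))$ at a switch site after level $h$.
\item If $t$ is not a request, $\mathsf F(0;t)$ has the value ``void''.
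\item For $h<r$, $\mathsf N(h;w)$ gives, for $\beta=0,1$, the number of requests with bit $\beta$ at smaller addresses in the level-$h$ block of $w$.
\end{itemize}
All other cells are undefined. Note that $\sigma$ and $\mathsf F(\sigma)$ determine the next site $\sigma^+$ on the route, if there is one. Consider the following rules, each of which computes a cell from at most two others.
\begin{enumerate}[(a)]
\item $\mathsf C(0)=C_0$, and $\mathsf N(h;w)=(0,0)$ if $w$ is first in its block.
\item $\mathsf C(t)$ gives $\mathsf F(0;t)$.
\item $\mathsf N(h;w-1)$ and $\mathsf F(h;w-1)$ give $\mathsf N(h;w)$ if $w$ is not first in its block.
\item A non-void $\mathsf F(\sigma)$, together with $\mathsf N(\sigma)$ if $\sigma$ is a level site, gives $\mathsf F(\sigma^+)$.
\item $\mathsf F(r;w)$ and $\mathsf C(w)$ give $\mathsf B(r;w)$.
\item A non-void $\mathsf F(\sigma)$ and $\mathsf B(\sigma^+)$ give $\mathsf B(\sigma)$.
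\item For $t\ge1$, $\mathsf C(t-1)$, together with $\mathsf B(0;t-1)$ if its pointer is not void, gives $\mathsf C(t)$ by (\ref{eq:step}).
\end{enumerate}
Since the routes are disjoint, the rules are valid: when applied to intended values, they produce the intended value of a defined cell.

The rules also derive every $\mathsf C(t)$. Suppose that $\mathsf C(0),\dots,\mathsf C(t)$ and the $\mathsf F$-cells of all requests before $t$ have been derived. If $t$ is a request, follow its route using (b) and (d). At each level site, all smaller addresses in the block belong to earlier times, so (a) and (c) supply the required $\mathsf N$-cell. Rule (e) applies at the end of the route because $\pi_t\le t$, and (f) brings $C_{\pi_t}$ back to $\mathsf B(0;t)$. Whether or not $t$ is a request, (g) now gives $\mathsf C(t+1)$.

\emph{Step 4: the game.}
A cell is named by one of $p^{O(1)}$ types and an address $w$. Split (d) and (f) according to whether the address changes. Every rule is then an instance of one of $p^{O(1)}$ schemes. In a scheme with conclusion at $w$, each premise has a specified type and lies at $w$, at $w-1$ modulo $2^r$, or at $w$ with a specified bit flipped. A circuit of size $p^{O(1)}$ reads $w$ and the premises, decides whether the rule applies, and computes the conclusion.

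The register holds $w$. For each type, bit index, and bit value there is a node at which the prover claims that the cell is defined and has that bit. He chooses a scheme that concludes this type of cell. The refuter then challenges the applicability of the rule, the claimed output bit, or any one bit of a premise. In the last case the prover must name the value of that bit.

To defend the value of a gate, the prover names input values that produce it, and the refuter selects one of them. A claim about a constant or a bit of $w$ is checked directly. It leads to the goal if true and to an endless loop if false. A claim about a bit of a premise changes $w$ to the address of that premise, using $O(r)$ test and write nodes, and continues at the corresponding claim node. Choices among several options are made by binary trees.

By induction on the rank, every claim about a cell that the prover wins is true. Indeed, the challenges to the premises show that they are defined. The challenges to the circuit then show that a valid rule applies and produces the claimed bit. Conversely, by induction on derivations, he wins every true claim about a derivable cell. The game starts by writing $2^r-1$ to the register and claiming that the acceptance bit of $\mathsf C(2^r-1)$ is $1$.
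\end{IEEEproof}

\section{Deterministic Systems Can Play Games}\label{sec:embed}

We now embed register games in two fixed systems. The controller will be the refuter. The leading digits of the state will hold the register, and the residues will hold the prover.

\subsection{Two systems}

We use ten affine maps of the real line:
\begin{align*}
\Push_a(\xi)&=(\xi+a)/2, && a\in\{0,1\},\\
\Pop_a(\xi)&=2\xi-a, && a\in\{0,1\},\\
\Put_\eta(\xi)&=\eta+(\xi-\tfrac12)/3, && \eta\in\{\tfrac38,\tfrac58\},\\
\Get_\eta(\xi)&=\tfrac12+3(\xi-\eta), && \eta\in\{\tfrac18,\tfrac38,\tfrac58,\tfrac78\}.
\end{align*}
The \emph{bit of $\eta$} is $0$ if $\eta<1/2$ and $1$ otherwise. Note that $\Push_a\langle v;z\rangle=\langle av;z\rangle$ and $\Pop_a\langle av;z\rangle=\langle v;z\rangle$.

Six nonlinear maps will act on a residue without first removing the digits above it. Let $P$ be the nearest-point projection onto $[\frac14,\frac34]$. A \emph{bottom operation} $o$ has a domain $Z_o\subseteq[\frac18,\frac78]$ and sends $z\in Z_o$ to a pair $(b,z')\in\{0,1\}\times[\frac14,\frac34]$. There are three kinds.
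\begin{itemize}
\item The two \emph{insertions} have domain $[\frac18,\frac78]$ and send $z$ to $(b,Pz)$, for $b=0,1$.
\item The two \emph{deposits} have domain $[\frac18,\frac78]$ and send $z$ to $(0,\Put_\eta z)$, for $\eta=\frac38,\frac58$.
\item The two \emph{withdrawals} have the domains obtained from $[\frac18,\frac78]$ by deleting $(\frac{11}{24},\frac12)$ and $(\frac12,\frac{13}{24})$, respectively. Each sends $z$ to $(0,P\,\Get_{3/8}z)$ on the lower component of its domain and to $(1,P\,\Get_{5/8}z)$ on the upper one.
\end{itemize}
Let $R_o$ be the continuous $1$-periodic function that equals $(b+z')/2-z$ on $Z_o$, vanishes at the integers, and is affine on the remaining intervals. The slopes of $z+R_o(z)$ have absolute value at most $7$.

For an integer $H\ge8$, let $\cd(H)$ be the word consisting of $\lfloor\log H\rfloor$ zeros followed by the binary expansion of $H$. This is Elias's prefix-free code \cite{Elias}, and $|\cd(H)|=2\lfloor\log H\rfloor+1\le H$. Hence the intervals $I_H=\{\langle\cd(H);z\rangle:0\le z<1\}$ are disjoint. Define
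\[
\Low_o(\xi)=
\begin{cases}
2\xi+2^{1-H}R_o(2^H\xi),&\xi\in I_H,\ H\ge8,\\
2\xi,&\text{otherwise}.
\end{cases}
\]
The second term vanishes at the endpoints of each $I_H$, so $\Low_o$ is $14$-Lipschitz on $\Real$. It also vanishes at points with $k$ fractional digits when $H\ge k$, so $\Low_o$ is computable at such points in time $k^{O(1)}$. If the word $0v$ has length $H$ and begins with $\cd(H)$, then
\begin{equation}\label{eq:low}
\Low_o\langle 0v;z\rangle=\langle vb;z'\rangle\qquad(z\in Z_o).
\end{equation}

An \emph{instruction} applies one of these maps to one coordinate of $\Real^n$ and leaves the other coordinates unchanged.

\begin{defn}\label{def:sys}
Let $n\ge2$, and let $g_1,\dots,g_\nu$ be a list of instructions. For $0\le j\le\nu$, give the cube $K_j=20j\one+[0,1)^n$ the label $j$. Let $\X=\bigcup_jK_j$, let $\act=\{0,\dots,\nu\}\times\{1,\dots,\nu\}$, and let
\[
f(x,(j,l))=20l\one+g_l(x-20j\one).
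\]
The system $\Saff$ uses the $10n$ affine instructions, and $\Slip$ uses all $16n$ instructions.
\end{defn}

Both systems are effective and depend only on $n$. The system $\Saff$ is switched affine, with diagonal rational matrices.

\begin{lem}\label{lem:cube}
Let $x=20j\one+\xi\in K_j$. Then $f(x,(j',l))\in\X$ if and only if $j'=j$ and $g_l(\xi)\in[0,1)^n$. In that case the new label is $l$.
\end{lem}
\begin{IEEEproof}
Each of our scalar maps differs by less than $3$ from multiplication by some $\kappa\in\{\frac13,\frac12,2,3\}$. If $j'\ne j$, the modified coordinate of the successor differs from any other coordinate by at least $20|\kappa-1|-6\ge4$. No point of $\X$ has this property. If $j'=j$, an unmodified coordinate excludes every cube except $K_l$.
\end{IEEEproof}

We therefore work with the local state $\xi\in[0,1)^n$. The controller chooses instructions, and the trace displays them.

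\subsection{A reliable array and two fragile stacks}

A safety automaton can prescribe a computation. In each state it permits certain instructions, remembers which one occurs, and sends all other letters to its sink. We call a fragment of such an automaton a \emph{routine}. Fix $H\ge8$, and let
\begin{equation}\label{eq:cap}
m=\begin{cases}(n-1)H&\text{for }\Saff,\\ n(H-2\lfloor\log H\rfloor)&\text{for }\Slip.\end{cases}
\end{equation}
Assume that
\begin{equation}\label{eq:delta}
\delta\le\frac{2^{-H}}{100\,nH^2}.
\end{equation}

\begin{lem}\label{lem:dev}
For either system there is a setup routine, and there are routines for the following operations:
\begin{itemize}
\item reading or writing a specified entry of an $m$-bit array;
\item letting the controller choose the value of an entry;
\item adding a specified bit to, or removing and returning a bit from, either of two stacks.
\end{itemize}
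Each routine has $O(H^2)$ states and is constructible in time $H^{O(1)}$. When the setup is followed by any sequence of routines, the following hold.
\begin{enumerate}[(i)]
\item Along every solution of $\sys^0$ that starts in $K_0$, stays in $\X$, and is not rejected, the array and the stacks behave correctly, provided that no bit is removed from an empty stack. The array is initially zero and the stacks are initially empty.
\item In $\sys^\delta$, starting at the center of $K_0$, the controller can stay in $\X$ and obey the routines, making its choices freely. The array behaves correctly. A removal from a stack returns some bit, which need not be correct.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Each coordinate is represented as $\langle v;z\rangle$, where $|v|\le H$ is known to the automaton. To \emph{pop} a digit means to permit both $\Pop_0$ and $\Pop_1$. If $v$ is nonempty and $z\in[0,1)$, only the instruction matching $v_1$ keeps the coordinate in $[0,1)$. The automaton thus learns $v_1$.

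The setup applies $\Put_{3/8}$ twice to every coordinate and then pushes zeros to form the array. The stacks are kept in the residues of coordinates $1$ and $2$.

\emph{Routines for $\Saff$.}
Each coordinate $i<n$ holds $H$ entries, and coordinate $n$ has no digits between routines. Every routine does the following for $i=1,\dots,n-1$.
\begin{enumerate}[1)]
\item Move all digits of coordinate $i$ to coordinate $n$ by pops and pushes.
\item If the routine concerns stack $i$, perform the stack operation. To add a bit, prescribe the $\Put_\eta$ with that bit. To remove one, permit every $\Get_\eta$ and return the bit of $\eta$.
\item \emph{Refresh} coordinate $i$ by prescribing $\Put_{3/8}$ and then permitting every $\Get_\eta$.
\item Move the digits back. Record or replace the entry concerned, if any. For a choice, permit both pushes for this entry.
\end{enumerate}
Finally, steps 2) and 3) are performed for $i=n$.

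\emph{Routines for $\Slip$.}
Each coordinate holds $\ell=H-|\cd(H)|+1$ entries. A \emph{turn} with bottom operation $o$ pops one digit, pushes digits to form the prefix $\cd(H)$, applies $\Low_o$, and pops the remaining $|\cd(H)|-1$ digits of this prefix. By (\ref{eq:low}), its effect is
\[
\langle av;z\rangle\longmapsto\langle vb;z'\rangle .
\]
Every routine makes $\ell$ turns on each coordinate. Normally each turn inserts the digit just popped, so that the word is restored and every entry is seen. A write inserts the new value instead, and a choice permits both insertions.

For an operation on stack $i$, the first turn on coordinate $i$ uses the appropriate deposit, or permits both withdrawals. The automaton remembers the popped digit $a$. After the $\ell$ turns, the resulting bit $b$ is the leading digit. It is popped, and $a$ is pushed in its place. A removal returns $b$.

In both systems, the setup and each routine take at most $4nH^2$ steps. They need a step counter and a bounded number of remembered bits.

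\emph{Proof of} (i).
Two applications of $\Put_{3/8}$ send $[0,1)$ into $[\frac5{18},\frac7{18})$, which lies in $J=[\frac14,\frac34)$. Moreover,
\[
\Put_{3/8}J=[\tfrac7{24},\tfrac{11}{24}),\qquad
\Put_{5/8}J=[\tfrac{13}{24},\tfrac{17}{24}),
\]
and both intervals lie in $J$. A stack is represented by applying, to the residue left by the setup, the maps $\Put_\eta$ of its bits from bottom to top. For $z\in J$,
\[
\Get_{\eta'}(\Put_\eta z)=z+3(\eta-\eta')
\]
lies in $[0,1)$ only if $\eta'=\eta$, since otherwise $3|\eta-\eta'|\ge\frac34$. Thus in $\Saff$ a removal is forced to be correct, and a refresh is forced to be the identity. In $\Slip$, insertions fix every residue in $J$, and both withdrawals send $\Put_\eta z$ to the pair consisting of the bit of $\eta$ and $z$. With Lemma~\ref{lem:cube}, this proves (i).

\emph{Proof of} (ii).
A disturbance changes a residue by at most $2^H\delta$, while pushes and correct pops leave it unchanged. Call an application of $\Put$, $\Get$, or $\Low$ a \emph{reset} of the coordinate. Every routine resets every coordinate. By (\ref{eq:delta}), the total drift of a residue before its first reset, or between consecutive resets, is at most
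\[
8nH^2\,2^H\delta<\tfrac18 .
\]

In $\Saff$, whenever the maps $\Get_\eta$ are permitted, the controller chooses the $\eta$ nearest to the residue. Every reset then sends a residue in $(0,1)$ into $[\frac18,\frac78]$. By induction, all residues stay in $(0,1)$.

In $\Slip$, the domains of the two withdrawals cover $[\frac18,\frac78]$, and the controller chooses one that contains the residue. Every reset, including those of the setup, then sends a residue in $[\frac18,\frac78]$ into $[\frac14,\frac34]$. By induction, all residues stay in $(\frac18,\frac78)$.

In both cases the disturbance never changes a digit and never moves the state out of its cube.
\end{IEEEproof}

\begin{exmp}
Starting from the residue $\frac12$, adding the bits $1$ and $0$ gives $\frac58$ and then $\frac5{12}$. The four maps $\Get_\eta$ send $\frac5{12}$ to $\frac{11}8$, $\frac58$, $-\frac18$, and $-\frac78$. The controller must use $\eta=\frac38$, which reveals the bit $0$. A bit at depth $h$ affects the residue by an amount of order $3^{-h}$. The nominal stack is therefore unbounded, although any disturbance corrupts its deep entries.
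\end{exmp}

\subsection{The opponent in the residues}

A finite control with two binary stacks can simulate any Turing machine. Tape symbols are coded by blocks of equal length. A special block marks the bottom of each stack and is restored whenever it is read, so nothing beneath it is touched. We complete the control so that it returns a default answer if it reads an unexpected block. It then has a defined behavior even when the stacks return arbitrary bits.

\begin{thm}\label{thm:embed}
Let $\sys$ be $\Saff$ or $\Slip$, let $H\ge8$, and assume (\ref{eq:cap}) and (\ref{eq:delta}). Let $\Gamma$ be a register game with $r$ bits, and let $q\ge0$ be an integer with $r+1\le q+m$. In time $2^q(|\Gamma|+H+q)^{O(1)}$ one can construct a safety automaton $\A$ such that
\begin{enumerate}[(i)]
\item if the prover wins $\Gamma$, then $\win^0(\A)=\emptyset$;
\item otherwise, $\win^\delta(\A)\ne\emptyset$.
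\end{enumerate}
\end{thm}

\begin{IEEEproof}
Fix a two-stack machine $\mathsf O$ that receives a register game and a position at a prover node. It computes the ranks of all positions and returns a bit designating a successor of least rank. Its time and memory consumption are irrelevant.

The automaton checks that the first label is $0$ and runs the setup. It stores the current node of $\Gamma$ and up to $q$ register bits in its own state. The other register bits are kept in the array, with one further entry reserved for choices. Nodes are processed as follows.
\begin{itemize}
\item Tests and writes are carried out directly. A dummy read is added if the bit is stored in the automaton, so that every move uses a routine.
\item At a refuter node, the controller chooses the reserved entry, and its value selects the successor.
\item At a prover node, the automaton places fresh bottom markers on both stacks and writes $\Gamma$ and the current position above them. It then runs the finite control of $\mathsf O$ through the stack routines. If $\mathsf O$ returns a bit, that bit selects the successor.
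\item At the goal, the automaton enters its sink.
\end{itemize}
Apart from the $q$ bits, a state consists of a node, a counter for writing the input of $\mathsf O$, a control state of $\mathsf O$, and a state of a routine. This gives the bound on the construction time.

Suppose that the prover wins, and that some nominal solution stays in $\X$ without being rejected. By Lemma~\ref{lem:dev}(i), the register is maintained correctly, and every call of $\mathsf O$ terminates with the correct answer. The rank is finite at the start and decreases with every move, whatever the controller chooses. The goal is therefore reached, which is a contradiction. This proves (i).

Otherwise, start $\sys^\delta$ at the center of $K_0$. The controller obeys the routines as in Lemma~\ref{lem:dev}(ii) and selects successors of infinite rank at refuter nodes. A call of $\mathsf O$ may now behave arbitrarily, but it cannot alter the register or the current node. If the call returns, it selects a legal prover move, and the rank stays infinite. If it never returns, the automaton runs stack routines forever. In both cases the sink is avoided, which proves (ii).
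\end{IEEEproof}

\section{Uniform Grids Are Optimal for Safety}\label{sec:opt}

\subsection{The upper bound}

The following is the abstraction argument of \cite{Liu}. We include it to make the cost explicit.

\begin{prop}\label{prop:grid}
Every effective system in $\Real^n$ has a robustly complete algorithm on safety automata that takes $N\delta^{-n}k^{O(1)}$ steps for automata with $N$ states. It also has a robustly complete algorithm on LTL formulas that takes doubly exponential time.
\end{prop}

\begin{IEEEproof}
Let $\rho$ be a Lipschitz constant, and let $\varepsilon$ be the largest power of $1/2$ with $2(\rho+1)\varepsilon\le\delta$. Divide $\Real^n$ into half-open cells of side $\varepsilon$. For each of the $O(\delta^{-n})$ cells in $\X$ and each input $u$, evaluate $f(\cdot,u)$ at a corner to accuracy $\varepsilon$. The successors are the $O(1)$ cells that meet the closed ball of radius $(\rho+1)\varepsilon$ about the result. An opponent picks the successor, and cells outside $\X$ are losing.

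Let $x$ be any point of the cell. The cell containing $f(x,u)$ is a successor, so a winning strategy in the finite game also wins for $\sys^0$. Conversely, every successor contains a point within $\delta$ of $f(x,u)$. Hence a winning strategy for $\sys^\delta$ can be played in the finite game, by maintaining a solution of $\sys^\delta$ through the visited cells. It suffices to answer yes exactly when some cell is winning.

The product with a safety automaton has $O(N\delta^{-n})$ edges and is solved in linear time. For LTL, use a deterministic parity automaton with doubly exponentially many states and exponentially many priorities \cite{GTW}.
\end{IEEEproof}

\subsection{The lower bound}

Put $\alpha=n$ for $\Slip$ and $\alpha=n-1$ for $\Saff$.

\begin{cor}\label{cor:red}
There are constants $c_1$ and $k_0$ with the following property. Let $\mathsf M,y,\lambda,T,p$ be as in Lemma~\ref{lem:game}, and suppose that $k_0\le k\le p$, $0\le q\le p$, and
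\[
Tp^{c_1}\le2^{q+\alpha k}.
\]
In time $2^qp^{c_1}$ one can construct a safety automaton $\A$ with at most $2^qp^{c_1}$ states such that $\win^0(\A)=\emptyset$ if $\mathsf M$ accepts $y$ within $T$ steps, and $\win^\delta(\A)\neq\emptyset$ otherwise.
\end{cor}
\begin{IEEEproof}
Take $H=k-\lceil\log(100nk^2)\rceil$. For large $k$ we have $H\ge8$, condition (\ref{eq:delta}) holds, and $m\ge\alpha k-O(\log p)$. The game of Lemma~\ref{lem:game} has
\[
r+1\le q+\alpha k-c_1\log p+O(\log p),
\]
which is at most $q+m$ if $c_1$ is large enough. Apply Theorem~\ref{thm:embed}, increasing $c_1$ if necessary.
\end{IEEEproof}

\begin{thm}\label{thm:time}
For each $n\ge2$ there is a constant $c$ such that the following holds. Let $\mathsf A$ be a deterministic algorithm that is robustly complete on safety automata for $\Slip$ (with $\alpha=n$) or for $\Saff$ (with $\alpha=n-1$). For every sufficiently small $\delta=2^{-k}$ and every $N$ with $k^c\le N\le\delta^{-n}$, there is a safety automaton with at most $N$ states on which $\mathsf A$ takes more than
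\[
\frac{N\,\delta^{-\alpha}}{(\log(1/\delta))^{c}}
\]
steps.
\end{thm}

\begin{IEEEproof}
We diagonalize, as in the RAM hierarchy theorem \cite{CR}. Define a program $\mathsf D$ with input $y=(\mathsf M,\mathsf A,k,q)$, where $\mathsf M$ and $\mathsf A$ are program texts. It sets
\[
p=\lambda=k^2,\quad T=\lfloor2^{q+\alpha k}/p^{c_1}\rfloor,\quad T'=\lfloor T/p^{c_2+1}\rfloor,
\]
with $c_2$ specified below. It constructs the automaton $\A$ of Corollary~\ref{cor:red} for $\mathsf M,y,\lambda,T$. It then simulates $\mathsf A$ on $(\A,\delta)$ for $T'$ steps, and accepts exactly if $\mathsf A$ has answered yes.

Fix $\mathsf A$, let $q\le nk$, and let $k$ be large. The words of $\mathsf A$ have $O(k)$ bits and fit into words of $\lambda$ bits. With this word length, $\mathsf D$ takes at most $(2^q+T')p^{c_2}$ steps, for a constant $c_2$ that does not depend on $\mathsf A$. Since $\alpha\ge1$, this is at most $T$ for large $k$.

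Now take $\mathsf M=\mathsf D$. The hypotheses of Corollary~\ref{cor:red} hold for large $k$. If $\mathsf A$ answers yes within $T'$ steps, then $\mathsf D$ accepts $y$ within $T$ steps. Hence $\win^0(\A)=\emptyset$, and the answer is wrong. So $\mathsf A$ does not answer yes within $T'$ steps, and $\mathsf D$ does not accept. It follows that $\win^\delta(\A)\ne\emptyset$. The algorithm must therefore answer yes, and it needs more than $T'$ steps to do so.

Given $N$, choose $q=\lfloor\log(N/p^{c_1})\rfloor$. For $c$ large enough, $0\le q\le nk$, the automaton has at most $N$ states, and $T'\ge N2^{\alpha k}/k^c$.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:time} applies to every deterministic method with the guarantee of Definition~\ref{def:rc}, whether it uses adaptive partitions, decision diagrams, or optimization. It also applies to the stronger guarantee $\win^{\delta}\subseteq W\subseteq\win^{\delta'}$ with $0\le\delta'<\delta$. The factor $N$ shows that decomposing the specification cannot remove the product with the automaton in the worst case.
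\end{rem}

\subsection{Memory, parallel time, and randomization}

Let \textsc{Acc} be the problem of deciding whether $\mathsf M$ accepts $y$ within $T$ steps, where $\lambda$ is given in unary and $T$ in binary. Write $p$ for the length of the instance. Consider any one of the following resources:
\begin{itemize}
\item working memory, in bits;
\item time on a parallel RAM with polynomially many processors (in $Tp$ for \textsc{Acc}, and in $N/\delta$ for synthesis);
\item time of a randomized RAM with bounded error.
\end{itemize}
Let $\theta$ be the infimum of the $\gamma\ge0$ for which \textsc{Acc} can be solved with $T^\gamma p^{O(1)}$ units of this resource. Direct simulation gives $\theta\le1$. Let $\mu(\sys)$ be the infimum of the $\gamma\ge0$ for which $\sys$ has a robustly complete algorithm on safety automata that uses $\delta^{-\gamma}(Nk)^{O(1)}$ units.

\begin{thm}\label{thm:transfer}
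Let $n\ge2$. For each of the three resources, $\mu(\sys)\le n\theta$ for every effective system in $\Real^n$, and
\[
\mu(\Slip)=n\theta,\qquad \mu(\Saff)\ge(n-1)\theta .
\]
For either of these two systems, memory $(Nk)^{O(1)}$ suffices if and only if $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\end{thm}

\begin{IEEEproof}
The answer of the algorithm in Proposition~\ref{prop:grid} is given by an instance of \textsc{Acc} with $T=N\delta^{-n}k^{O(1)}$ and $p=(Nk)^{O(1)}$. This proves $\mu(\sys)\le n\theta$.

Conversely, take an instance of \textsc{Acc} of sufficiently large length $p$. Apply Corollary~\ref{cor:red} with $2p$ in place of $p$, with $q=0$, and with the least $k\ge k_0$ such that $T(2p)^{c_1}\le2^{\alpha k}$. This $k$ is at most $2p$. In time $p^{O(1)}$ we obtain a synthesis instance with the opposite answer, for which $N=p^{O(1)}$ and $\delta^{-\alpha}\le Tp^{O(1)}$. Hence $\theta\le\mu/\alpha$.

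Both reductions take polynomial time, and \textsc{Acc} is EXPTIME-complete. This gives the last assertion.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:transfer} does not determine $\theta$. It shows that a polynomial saving over the grid for all effective systems is equivalent to the same saving for all computations. For memory, Williams \cite{Williams} obtained the exponent $1/2$ for multitape Turing machines, and left random access open in that paper. Attaining the memory exponent $n/2$ on $\Slip$ is equivalent to extending his exponent to \textsc{Acc}.
\end{rem}

\section{Robustly Complete Synthesis for Full LTL}\label{sec:ltl}

We use two facts about reactive LTL games. In each round of such a game, the environment sets $h$ input propositions and the controller then sets $h$ output propositions. Deciding whether the controller can enforce a given formula is 2EXPTIME-complete \cite{PR,Rosner}. If it cannot, a finite-state winning strategy for the environment can be computed \cite{BL}.

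\begin{thm}\label{thm:ltl}
There is an effective switched affine system in $\Real^2$ for which, with $\delta=2^{-22}$, it is 2EXPTIME-complete to distinguish the LTL formulas with $\win^\delta(\varphi)\ne\emptyset$ from those with $\win^0(\varphi)=\emptyset$.
\end{thm}

\begin{IEEEproof}
The upper bound is in Proposition~\ref{prop:grid}. For hardness, use the routines of $\Saff$ with $n=2$ and $H=8$, for which (\ref{eq:delta}) holds.

We first describe a fixed automaton. After the setup it initializes a two-stack machine $\mathsf O$, which keeps a log of \emph{events}. The controller then repeatedly selects one of four actions, using two choices. Three actions produce the events $\mathit{out}_0$, $\mathit{out}_1$, and $\#$. The fourth asks $\mathsf O$ for a bit $b$ and produces the event $\mathit{in}_b$. Each event is appended to the log by $\mathsf O$ and is displayed by one visit to a designated automaton state.

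When asked for a bit, $\mathsf O$ reads the part of the log before the first $\#$ as the code of a reactive specification $\psi$. It reads the rest as a play, with rounds separated by $\#$. If the environment wins $\psi$, the machine computes a winning strategy by a fixed algorithm and returns the next input bit prescribed by that strategy. In all other cases, including malformed logs, it returns $0$. With correct stacks, every call terminates.

Next we absorb this automaton into the system. Use a cube $K_j$, with its own atomic proposition, for each state $j$ other than the sink. For each permitted transition from $j$ to $j'$ with instruction $g$, introduce the mode
\[
x\longmapsto20j'\one+g(x-20j\one).
\]
By the proof of Lemma~\ref{lem:cube}, nominal solutions that stay in $\X$ follow the automaton. The local dynamics are unchanged, so Lemma~\ref{lem:dev} applies.

Given $\psi$, let $\chi$ state that the sequence of events belongs to
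\[
\mathrm{code}(\psi)\,\#\,\bigl(\{\mathit{in}_0,\mathit{in}_1\}^h\{\mathit{out}_0,\mathit{out}_1\}^h\,\#\bigr)^\omega
\]
and that the encoded play satisfies $\psi$. Here the code is written with $\mathit{out}$ events. This property has an LTL formula of polynomial size. Indeed, a formula is restricted to the positions satisfying $E$ by the recursive substitutions
\begin{align*}
\bigcirc\phi&\mapsto\bigcirc(\neg E\until(E\wedge\phi)),\\
\phi\until\phi'&\mapsto(E\to\phi)\until(E\wedge\phi'),
\end{align*}
and is then evaluated at the first such position. Restrict $\psi$ to the $\#$ events, read its propositions at the appropriate offsets, add the format condition, and restrict the result to the event positions. Let
\[
\varphi=\mathit{start}\wedge(\Box\lozenge\,\mathit{event}\to\chi),
\]
where $\mathit{start}$ labels the initial cube.

Suppose that the environment wins $\psi$. Every nominal solution that starts in the initial cube and stays in $\X$ has infinitely many events. If these have the required format, the inputs follow a winning strategy of the environment. Thus $\chi$ fails, and $\win^0(\varphi)=\emptyset$.

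Otherwise, start $\sys^\delta$ at the center of the initial cube. The controller obeys the routines, writes the code of $\psi$, and follows its winning strategy in the required format. Either some call of $\mathsf O$ never returns and there are finitely many events, or $\chi$ holds. Hence $\win^\delta(\varphi)\ne\emptyset$.
\end{IEEEproof}

\begin{rem}
Since $\mathrm{EXPSPACE}\subseteq\mathrm{2EXPTIME}$, the hierarchy theorems give unconditional consequences. For some $c>0$, every deterministic robustly complete algorithm for this system needs time $2^{2^{|\varphi|^c}}$ on infinitely many formulas, and memory $2^{|\varphi|^c}$ on infinitely many formulas. In particular, no refinement of automaton trimming that runs in singly exponential time can be robustly complete.
\end{rem}

\section{Conclusion}\label{sec:end}

For effective Lipschitz systems with finitely many inputs in dimension $n\ge2$, the worst-case deterministic time of robustly complete safety synthesis is $N\delta^{-n}$, up to polylogarithmic factors and in the stated range of $N$. One explicit system in each dimension attains this bound. Savings in memory or parallel time on that system are equivalent to savings for arbitrary computations, and full LTL has the complexity of reactive synthesis. The common cause is that a deterministic system can carry its own opponent.

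The systems were designed to be hard, so the results are consistent with the practical gains of adaptive methods. They show that a general guarantee of a polynomial speedup requires more structure than Lipschitz continuity. Two gaps remain. For fixed switched affine systems, we have only located the worst-case time exponent between $n-1$ and $n$. For general DBA, our lower bound gives the exponent $n$, while the classical quadratic algorithm for B\"uchi games gives $2n$.

\end{document}
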